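# Exploration Without the Value Range: Time-Varying MDPs with Bounded Gaps and Bellman Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the range of the value function can be removed from exploration bounds for episodic MDPs, lower-order terms included, when one-step errors are controlled. Consider an MDP with $S$ states, $A$ actions, horizon $H$, and different dynamics at every step. Suppose the temporal-difference error of the optimal value function has magnitude at most $b$ and variance at most $\sigma^2$, both known. We give a polynomial-time algorithm whose regret over $K$ episodes is $\tilde O(\sigma H\sqrt{SAK}+SAHb)$. For $\sigma\le b$ and $K\ge SA$ this matches, up to logarithms, the cost of $H$ unrelated contextual bandits. In particular, the number of episodes needed to reach a given loss per step is polylogarithmic in $H$.

The polylogarithmic dependence persists when only the action gaps and the variance have known bounds. We prove this for tabular MDPs, with an extra factor $\sqrt S$ in the regret. We also prove it, with a computationally inefficient algorithm, for low-rank MDPs with finitely many actions and a finite realizable function class.

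## 1 Introduction

The value function of an MDP can span a wide range and still change very little in any one step. Pazis, Parr, and How [13] observed that exploration bounds should reflect this. Their Median-PAC algorithm for discounted MDPs comes with a total cost of exploration of
$$\tilde O\Big(\Big(\frac{\sigma^2}{\epsilon(1-\gamma)^2}+\frac{Q_{\max}}{1-\gamma}\Big)SA\Big),$$
where $\sigma^2$ is the variance of the Bellman operator. The range $Q_{\max}$ has left the first term, but it is still charged once for every state-action.

The sharpest episodic bounds have the same shape. For time-varying MDPs with returns in $[0,H]$, the variance-dependent bound of Zhang, Chen, Lee, and Du [19] gives regret
$$\tilde O\big(\sigma H\sqrt{SAK}+SAH^2\big). \tag{1}$$
The last term is the number of state-actions, $SAH$, times the range, $H$. However small $\sigma$ is, (1) says nothing until about $SAH$ episodes have passed.

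Consider a seller who sets a price in $[0,1]$ in each of $H$ periods, sells at most one unit per period, and faces demand that changes from period to period. A unit of stock is worth at most 1, and so is a period. The optimal value function therefore has temporal-difference error at most 2, although its range can be of order $\min\{S,H\}$. Must such a seller live through more selling seasons just because each season is longer?

Up to logarithmic factors, the answer is no. Our contributions are the following.

1. Given bounds $b$ and $\sigma^2$ on the magnitude and variance of the temporal-difference error, we replace the range by $b$ (Theorem 5.4). The bound is optimal up to logarithms (Theorem 6.1). At most $\tilde O(SA(b/\epsilon+\sigma^2/\epsilon^2))$ episodes use a policy that loses more than $\epsilon$ per step.
2. Given only bounds on the action gaps and the variance, the number of episodes is still polylogarithmic in $H$. This holds for tabular MDPs (Theorem 5.5), and for low-rank MDPs with finitely many actions and a finite realizable class (Theorem 5.6). Neither of the two bounds suffices alone (Proposition 6.3).
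3. A better analysis of existing algorithms cannot give these results. When $H$ is at least of order $\log S$, any algorithm that learns all MDPs with rewards in $[0,1]$ pays $\Omega(SAH^2)$ on an instance with $\sigma=0$ and $b=1/4$ (Proposition 6.2).

None of our upper bounds depends on the size of the rewards or values, even logarithmically.

The main idea is to charge a surprising transition only for a short interval of time around it. We use an interval for which the difference in value between its two endpoints is already roughly known. Such differences can be assembled from pieces of earlier episodes. A girth argument then shows that each interval has an unknown difference in only a few episodes.

## 2 Background, notation, and definitions

An episodic MDP has disjoint layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H,\mathcal S_{H+1}=\{\bot\}$ and $A\ge2$ actions. Except in Theorem 5.6, each layer has at most $S$ states. Taking action $a$ in $s\in\mathcal S_h$ produces a pair $(R,s')\in\mathbb R\times\mathcal S_{h+1}$ from an unknown distribution. The reward $R$ is integrable and may be correlated with $s'$. Different layers are unrelated.

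We write $V^\pi,V^*,Q^*$ for the usual value functions, with $V^*(\bot)=0$. The *gap*, the *temporal-difference error*, and the *Bellman noise* are
$$\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad Z=R+V^*(s')-V^*(s),\qquad \xi=Z+\Delta(s,a).$$
Thus $E[\xi\mid s,a]=0$. A subscript $h$ refers to step $h$ of an episode. Since $\sum_hZ_h$ telescopes,
$$V^*(s_1)-V^\pi(s_1)=E_\pi\sum_{h=1}^H\Delta_h. \tag{2}$$

For $t\in(-\infty,\infty]$, let $\bar t=\max\{-1,\min\{t,1\}\}$ and
$$\psi(t)=\bar t-\bar t^{\,2}/2.$$
The function $\psi$ is continuous and nondecreasing, with values in $[-3/2,1/2]$.

The notation $\tilde O$ hides powers of logarithms of $S,A,H,1/\delta$. Where they occur, it also hides powers of logarithms of $K$, of the rank $d$, and of the ratios of $b,\sigma,\Delta_{\max}$ to $\epsilon$.

## 3 The median of spanners

Fix $b>0$, a confidence level $\delta$, and $\kappa\in\{0,1\}$. The parameter $\kappa$ says whether rewards are used in estimating value differences.

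**Definition 3.1.** The *windows* are the nodes of a binary tree of intervals. The root is $\{1,\dots,H\}$. A window of $\ell\ge2$ steps has two consecutive children, of $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$ steps.

There are fewer than $2H$ windows, and their total length is at most $Hd_H$, where $d_H=1+\lceil\log_2H\rceil$.

**Definition 3.2.** An episode *passes* through $I=\{i,\dots,j\}$ with entry $x=s_i$ and exit $y=s_{j+1}$. The *label* of the pass is $\kappa\sum_{h\in I}R_h$, rounded to the nearest multiple of $b|I|$. The pass is *accurate* if
$$\Big|\kappa\sum_{h\in I}R_h+V^*(y)-V^*(x)\Big|\le b|I|.$$

Let
$$g=2\lceil\log_2(2S)\rceil,\qquad q=2\lceil2A+\ln(16H/\delta)\rceil+1.$$
For each window we keep $q$ bipartite graphs, initially empty, between its entry layer and its exit layer. Their edges are labeled passes. A path from an entry $x$ to an exit $y$ gives an estimate of $V^*(x)-V^*(y)$: add the labels of the edges traversed forward in time, and subtract the labels of those traversed backward.

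**Definition 3.3.** States $x,y$ are *linked* in $I$ if each of the $q$ graphs of $I$ joins them by a path of at most $g$ edges. In that case, take a shortest path in each graph, with a fixed rule for ties, and define
$$U_I(x,y)=\operatorname{median}\{\text{the }q\text{ path estimates}\}+2gb|I|.$$

A pass is stored only if its endpoints are not linked. It then goes into the first graph that does not join them by a path of at most $g$ edges.

Each graph is a greedy spanner [1], and using several edge-disjoint spanners is a standard way to tolerate faulty edges [6]. The median plays the role it has in the median of means: an outlier can spoil only the group that contains it.

## 4 Window-PAC exploration

The algorithm receives $\sigma,b,\epsilon,\delta,\kappa$ and a number $\Lambda\ge2$, which affects only logarithmic factors. It sets
$$\beta=8gb+\frac{6\sigma^2}{\epsilon},\qquad \nu=\frac{\epsilon}{6\beta},$$
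so that $\sigma^2/\beta^2\le\nu$. For an integer $J\ge0$, put
$$M=SAH(J+1)+8qSH,\qquad \Gamma=SAH+2qS^2H(2\Lambda+1),$$
$$L=\ln\frac{4M}{\delta},\qquad X=36M\ln\big(2(M+1)(\Gamma+1)\big)+36\ln\frac4\delta.$$
We take the least $J$ for which $2^J\nu\ge L+X$. With $\iota=\ln(SAH\Lambda(2+1/\nu)/\delta)$, we have
$$J,L=O(\iota),\qquad M=O(SAH\iota),\qquad X=O(SAH\iota^2). \tag{3}$$

The samples of each state-action are divided into consecutive, disjoint *batches* of sizes $1,2,4,\dots,2^J$. Later samples belong to no batch.

**Definition 4.1.** Let $V$ be a function on the next layer with values in $(-\infty,\infty]$. A batch $(R_i,s_i')_{i\le n}$ *accepts* $v\in\mathbb R$ if
$$\sum_{i=1}^n\psi\Big(\frac{R_i+V(s_i')-v}{\beta}\Big)\ge-3n\nu-L.$$

The accepted values form a nonempty closed lower half-line, or all of $\mathbb R$. This set grows when $V$ increases. The test is a bounded variant of Catoni's estimator [5].

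**Algorithm 1 (Window-PAC).** In each episode:

1. Set $V(\bot)=0$.
2. For $h=H,\dots,1$ and each $s\in\mathcal S_h$:
   - Let $Q(s,a)$ be the supremum of the values accepted by the latest complete batch of $(s,a)$, or $\infty$ if there is no such batch.
   - Set
   $$V(s)=\min\Big\{\max_aQ(s,a),\ \min_{I,y}\big(U_I(s,y)+V(y)\big)\Big\}.$$
   Here $I$ ranges over windows that start at step $h$, and $y$ over states linked to $s$ in $I$. An empty minimum is $\infty$.
3. Run one episode with a policy that is greedy for $Q$.
4. Add the samples to the batches, and store passes as in Section 3.

## 5 Analysis

**Definition 5.1.** An MDP has *Bellman variance at most $\sigma^2$* if $E[\xi^2\mid s,a]\le\sigma^2$ for all $(s,a)$. It has *gaps at most $\Delta_{\max}$* if $\Delta(s,a)\le\Delta_{\max}$ for all $(s,a)$. We take $\Delta_{\max}>0$.

Both conditions concern $V^*$ alone. Nothing is assumed about the value functions that the algorithm computes.

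**Definition 5.2.** Let $\pi_k$ be the policy of episode $k$, and let $\ell_k=V^*(s_1)-V^{\pi_k}(s_1)$. The *regret* and the *total cost of exploration* at tolerance $\epsilon$ per step are
$$\mathrm{Reg}(K)=\sum_{k\le K}\ell_k,\qquad \mathrm{TCE}(\epsilon)=\sum_{k=1}^\infty(\ell_k-\epsilon H)_+.$$

The second quantity is the episodic form of the criterion used in [13]. Proofs of the results below are in the appendices.

**Lemma 5.3.** Episode $k$ of Algorithm 1 takes a number of arithmetic operations polynomial in $S,A,H,k$ and $\ln(1/\delta)$.

**Theorem 5.4.** Suppose the Bellman variance is at most $\sigma^2$ and one of the following holds:

- (i) $|Z|\le b$ almost surely, at every state-action;
- (ii) $|V^*(s')-V^*(s)|\le b$ almost surely, at every state-action, and the gaps are at most $b$.

Run Window-PAC with $\Lambda=2$, using $\kappa=1$ in case (i) and $\kappa=0$ in case (ii). For any given $\epsilon>0$, with probability at least $1-\delta$,
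$$\mathrm{TCE}(\epsilon)=\tilde O\Big(SAH\Big(b+\frac{\sigma^2}{\epsilon}\Big)\Big).$$
In particular, at most $\tilde O(SA(b/\epsilon+\sigma^2/\epsilon^2))$ episodes have $\ell_k>2\epsilon H$. For any $K$, the choice $\epsilon=\sigma\sqrt{SA/K}+bSA/K$ gives
$$\mathrm{Reg}(K)=\tilde O\big(\sigma H\sqrt{SAK}+SAHb\big).$$

Condition (i) is unchanged by potential-based reward shaping, so it allows rewards and values of any size. Condition (ii) allows rewards with only two finite moments.

The next theorem also allows rare transitions that change the value by an arbitrarily large amount.

**Theorem 5.5.** Suppose the Bellman variance is at most $\sigma^2$, the gaps are at most $\Delta_{\max}$, and $E[|\xi|^p\mid s,a]\le\sigma_p^p$ for some $p\ge2$ and all $(s,a)$. Given these parameters and $K\ge A$, Window-PAC can be tuned so that, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)=\tilde O\Big(\sigma H\sqrt{SAK}+SAH\big(\Delta_{\max}+\sigma_p(K/A)^{1/p}\big)\Big).$$
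In particular, the variance and gap bounds alone give $\mathrm{Reg}(K)=\tilde O(\sigma HS\sqrt{AK}+SAH\Delta_{\max})$.

For every $p>2$, the first term dominates once $K$ exceeds a threshold that does not depend on $H$.

The phenomenon is not confined to finite state spaces. An MDP with arbitrary measurable layers has *rank $d$* if, for each $h$, the distributions of $s'$ given $(s,a)$, for $s\in\mathcal S_h$, span a space of dimension at most $d$. The learner does not know this space.

**Theorem 5.6.** Consider an MDP of rank $d$ with $A$ actions, Bellman variance at most $\sigma^2$, and gaps at most $\Delta_{\max}$. The learner is given these parameters and, for each $h$, a class $\mathcal F_h$ of at most $N$ functions that contains the restriction of $Q^*$ to layer $h$. There is an algorithm that, with probability at least $1-\delta$, returns a mixture of policies with value at least $V^*(s_1)-\epsilon H$ after
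$$\tilde O\bigg(A^2d^3\Big(1+\frac{Ad^{3/2}\Delta_{\max}}{\epsilon}+\frac{A^2d^3\sigma^2}{\epsilon^2}\Big)^4\ln(2N)\bigg)$$
episodes.

The algorithm of Theorem 5.6 searches over up to $N^H$ candidates. We do not claim that it is computationally efficient or that the polynomial is sharp.

## 6 Lower bounds

Theorem 5.4 cannot be improved beyond logarithms, even when actions have no effect on transitions.

**Theorem 6.1.** Let $H\ge2$ and $\sigma\le b$. Consider the MDPs with Bellman variance at most $\sigma^2$ that satisfy both (i) and (ii).

- For $K\ge SA$, every algorithm has expected regret $\Omega(\sigma H\sqrt{SAK}+SAHb)$ on one of them.
- Let $\epsilon\le b/64$ and $\delta\le1/64$. If an algorithm has $\mathrm{TCE}(\epsilon)\le B$ with probability at least $1-\delta$ on each of them, then $B=\Omega(SAH(b+\sigma^2/\epsilon))$.

Algorithms that work for every MDP with bounded rewards do pay for the range, even on easy instances.

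**Proposition 6.2.** Let $H=4m$ and $3\le S\le2^m+2$. There is a deterministic MDP $\mathcal M_0$ with rewards in $[0,1]$ and $|Z|\le1/4$ that has the following property. Suppose an algorithm has $E\,\mathrm{Reg}(K)\le HK/16$ on every deterministic MDP of the same size with rewards in $[0,1]$. Then on $\mathcal M_0$ it has
$$E\,\mathrm{Reg}(K)\ge\frac{(S-2)(A-1)H^2}{128}.$$

The algorithm of [19] meets the hypothesis once $K$ exceeds $SAH$ by a polylogarithmic factor. Window-PAC has regret $\tilde O(SAH)$ on $\mathcal M_0$. The proposition also shows that the regret bound of Theorem 5.4 is unattainable without prior information about $b$.

Finally, each of the two assumptions in Definition 5.1 is needed.

**Proposition 6.3.** Let $S=A=2$, let $H$ be even, and let $K\le H/10$. Among MDPs with rewards in $[0,1]$, every algorithm has expected regret at least $HK/25$ on one with $\sigma=0$. It also has expected regret at least $HK/25$ on one with gaps at most $1/2$.

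## 7 Related and future work

The variance of the next-state value was proposed as a measure of hardness by Maillard, Mann, and Mannor [12], and brought to PAC exploration by Pazis, Parr, and How [13]. Zanette and Brunskill [18] bound the leading term of episodic regret by this variance, or by the range of $V^*$ over the successors of a state-action. Their lower-order terms are superlinear in $H$. The same is true of (1), and of the recent bound of Zamir et al. [16], whose leading term has no logarithms. In the infinite-horizon setting, the lower-order terms of Zamir, Zurek, and Chen [17] scale with a bound on the span.

The algorithms of [17, 18, 19] adapt to an unknown variance, which ours does not. Zhuang and Sui [23] and Cassel and Rosenberg [4] treat heavy-tailed rewards, with bounds that depend on the range of the values.

Jiang and Agarwal [10] asked whether sample complexity must grow with the horizon. Horizon-free guarantees [15, 21, 22] are known when the dynamics are the same at every step. For time-varying dynamics they are impossible in general [7]. Our results give conditions under which they hold, up to logarithms, with nothing shared across steps.

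Bounded gaps are known in imitation learning as recoverability, where they reduce the horizon dependence of learning from an interactive expert [9, 14]. Here there is no expert.

Several of our tools come from earlier work:

- Estimating value differences from stretches of a trajectory, and using them to constrain optimism, appears in average-reward learning [3, 20].
- Lemma A.5 adapts the "profile" argument of [19].
- Appendix B follows the elimination scheme of [11], with a determinant argument as in [8].
- Theorem 6.1 is the standard bandit argument [2], applied at every state.

To our knowledge, the window decomposition of Lemma A.2 and its combination with spanners are new.

Three questions remain open. We do not know whether the extra $\sqrt S$ in Theorem 5.5 is necessary when $p=2$, or whether $\sigma$ must be known in case (i) of Theorem 5.4. Our proofs also use the layered structure. They do not decide whether the range can be replaced by $b$, at no cost in $S$, along a single trajectory of a discounted MDP.

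## Appendix A: Analysis of Window-PAC

We begin with two deterministic lemmas. The first says that links are usually present, and that they are correct when outliers are few.

**Lemma A.1.** For each window $I$:

(a) At most $4Sq$ episodes pass through $I$ with endpoints that are not linked at the start of the episode.

(b) If at most $(q-1)/2$ passes through $I$ have been inaccurate, then every linked pair satisfies
$$0\le U_I(x,y)-\big(V^*(x)-V^*(y)\big)\le\beta|I|/2.$$

*Proof.* (a) Each such episode adds an edge to one of the $q$ graphs, so it suffices to show that each graph has fewer than $4S$ edges. No graph has a cycle of length at most $g$, because the last edge of such a cycle would not have been added.

Suppose a graph on at most $2S$ vertices has at least $4S$ edges. Repeatedly deleting vertices of degree at most 2 leaves a nonempty subgraph of minimum degree at least 3. With no cycle of length at most $g$, a ball of radius $g/2$ in this subgraph has at least $1+3(2^{g/2}-1)>2S$ vertices. This is a contradiction.

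(b) The label of an accurate pass is within $\frac32b|I|$ of the difference in $V^*$ between its endpoints. A path of at most $g$ accurate edges therefore has error at most $\frac32gb|I|$. Each pass enters at most one graph, so a majority of the graphs contain only accurate edges. The median thus has error at most $\frac32gb|I|$. The claim follows since $4gb\le\beta/2$. ∎

The second lemma bounds the loss of an episode by clipped one-step terms, plus a charge for each window across which the value error may fall too fast. It is the step that removes the range.

**Lemma A.2.** Let $\beta>0$, and fix a trajectory with all $\Delta_h\le\beta/2$. Let $W$ be a function on states with values in $(-\infty,\infty]$, such that $W(s_1)\ge0$ and $W(\bot)=0$. Suppose some windows are *marked*, and that every unmarked window $I$, with entry $x$ and exit $y$, satisfies
$$W(x)\le W(y)+\beta|I|/2.$$
Let $u_h$ be $(W(s_{h+1})-W(s_h)-\Delta_h)/\beta$ clipped to $[-1,1]$ if $W(s_h)<\infty$, and let $u_h=0$ otherwise. Then
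$$\sum_h\Delta_h\le-\beta\sum_hu_h+6\beta\sum_{I\text{ marked}}|I|.$$

*Proof.* If the root is marked, the right side is at least $5\beta H$ and we are done.

Otherwise, start from the root and repeatedly split any window whose two children are both unmarked. This partitions $\{1,\dots,H\}$ into unmarked windows, each of which is a single step or has a marked child. Working backward from $\bot$ shows that $W$ is finite at all their endpoints.

For a piece $I$ with entry $x$ and exit $y$, let
$$c_I=W(x)-W(y)+\sum_{h\in I}\Delta_h\le\beta|I|.$$
Summing over the pieces gives $\sum_Ic_I=W(s_1)+\sum_h\Delta_h\ge\sum_h\Delta_h$.

If $I=\{h\}$, then $-c_I/\beta\ge-1$, so clipping can only decrease it. Hence $c_I\le-\beta u_h$.

If $I$ has a marked child $I'$, then $|I|\le3|I'|$. Since $u_h\le1$,
$$c_I\le-\beta\sum_{h\in I}u_h+2\beta|I|\le-\beta\sum_{h\in I}u_h+6\beta|I'|.$$
Different pieces have different children, so summing proves the lemma. ∎

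Next we separate the Bellman noise from the value error inside $\psi$.

**Lemma A.3.** For $y\in(-\infty,\infty]$ and $z\in\mathbb R$,
$$|\psi(z)-z|\le z^2/2,\qquad \psi(y+z)\le\bar y-\bar y^2/4+z+3z^2/2. \tag{4}$$
If $y,z$ are random, possibly dependent, with $Ez=0$ and $Ez^2\le\nu$, then
$$Ee^{-\psi(z)}\le e^{3\nu},\qquad Ee^{\psi(y+z)/18}\le e^{(E\bar y+2\nu)/18}. \tag{5}$$

*Proof.* For $t\ne\pm1$ we have $|\psi'(t)-1|=|\bar t|\le|\bar y|+|t-y|$. Integrating gives
$$|\psi(y+z)-\psi(y)-z|\le|\bar y||z|+z^2/2,$$
which also holds for $y=\infty$. Taking $y=0$ gives the first part of (4). The bound $|\bar y||z|\le\bar y^2/4+z^2$ gives the second.

For (5), we use $e^t\le1+t+t^2$ for $t\le3/2$, together with $|\psi(t)|\le\frac32|\bar t|$. These give $e^{-\psi(z)}\le1-z+3z^2$. They also give $\psi(y+z)^2\le\frac92(\bar y^2+z^2)$, so by (4),
$$e^{\psi(y+z)/18}\le1+\frac{\psi(y+z)+\psi(y+z)^2/18}{18}\le1+\frac{\bar y+z+2z^2}{18}.$$
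Take expectations. ∎

Fix a batch of size $n$ at $(s,a)$ and a function $V$ on the next layer, and let $W=V-V^*$. Define
$$G(v)=E\Big[\,\overline{\big(Q^*(s,a)+W(s')-v\big)/\beta}\;\Big|\;s,a\Big],$$
where the bar denotes clipping. The *deficit* of the batch for $V$ is
$$\sup_{v\text{ accepted}}\big(-nG(v)-5n\nu-L\big)_+.$$

**Lemma A.4.** For fixed $V$ and $x\ge0$, the deficit exceeds $x$ with probability at most $e^{-x/18}$. Consequently $Ee^{\text{deficit}/36}\le2$.

*Proof.* The function $G$ is continuous and nonincreasing, and tends to 1 as $v\to-\infty$. So the set $\{v:nG(v)\le-x-5n\nu-L\}$ is either empty or a deterministic half-line $[v_x,\infty)$. If the deficit exceeds $x$, then some point of this set is accepted, and hence so is $v_x$.

We have $R+V(s')-v_x=(Q^*(s,a)+W(s')-v_x)+\xi$. By (5) and Markov's inequality, $v_x$ is accepted with probability at most
$$\exp\big((3n\nu+L+nG(v_x)+2n\nu)/18\big)\le e^{-x/18}.$$
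Integrating the tail gives the second claim. ∎

The algorithm's value functions are not fixed: they depend on the samples to which they are applied. We handle this by a union bound over short records of the execution.

Draw in advance an independent table of samples for every state-action, with the $i$-th visit revealing the $i$-th entry. This defines all $SAH(J+1)\le M$ batches, whether or not they are ever completed.

A *record* is a sequence of at most $M$ events of two kinds:

- A specified state-action completes its next batch. This happens at most $J+1$ times for each state-action.
- A new edge $(x,y)$ is added to a specified graph of a window $I$, with a specified label. The label is a multiple of $b|I|$ within $\Lambda b|I|$ of $V^*(x)-V^*(y)$.

There are at most $\Gamma$ possible events, and so at most $(\Gamma+1)^M$ records. For a record $\tau$, let $V^\tau$ be the result of steps 1 and 2 of Algorithm 1 with the batches and graphs that $\tau$ specifies. For a batch $j$, let $X_j(\tau)$ be its largest deficit for $V^{\tau'}$, over all prefixes $\tau'$ of $\tau$.

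**Lemma A.5.** With probability at least $1-\delta/4$, every record $\tau$ has $\sum_jX_j(\tau)\le X$.

*Proof.* Fix $\tau$. Each prefix $\tau'$ determines all links and their values $U_I$. The recursion runs backward in time, so $V^{\tau'}$ on $\mathcal S_{h+1}$ depends only on the tables of layers after $h$.

Condition on those tables. The variables $X_j(\tau)$ for the batches of layer $h$ are then independent. By Lemma A.4 and a sum over at most $M+1$ prefixes, each has conditional expectation $Ee^{X_j(\tau)/36}\le2(M+1)$. Integrating out layer 1, then layer 2, and so on, gives
$$E\exp\Big(\frac1{36}\sum_jX_j(\tau)\Big)\le\big(2(M+1)\big)^M.$$
Markov's inequality and a union bound over records finish the proof. ∎

We can now bound the cost of exploration whenever the labels are well behaved.

**Lemma A.6.** Let $K\le\infty$. Suppose the Bellman variance is at most $\sigma^2$ and the gaps are at most $b$. Suppose also that, with probability at least $1-\delta/4$, the first $K$ episodes satisfy both of the following:

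(a) Each window has at most $(q-1)/2$ inaccurate passes.

(b) Every pass through a window $I$, from $x$ to $y$, has its label within $\Lambda b|I|$ of $V^*(x)-V^*(y)$.

Then, with probability at least $1-\delta$,
$$\sum_{k\le K}(\ell_k-\epsilon H)_+=O(\beta SAH\iota^2).$$

*Proof.* By (5) and a union bound, with probability at least $1-\delta/4$ every batch satisfies
$$\sum_i\psi(\xi_i/\beta)\ge-3n\nu-L. \tag{6}$$
Work on the event that (6), (a), (b), and the conclusion of Lemma A.5 all hold. Let $V_k,Q_k$ be the functions computed in episode $k$, and let $W_k=V_k-V^*$.

*Optimism.* We show $W_k\ge0$ by backward induction. If it holds on later layers, then (6) and the monotonicity of $\psi$ show that $Q^*(s,a)$ is accepted. Hence $Q_k(s,a)\ge Q^*(s,a)$. Lemma A.1(b) gives $U_I(s,y)+V_k(y)\ge V^*(s)$. Together these give $V_k(s)\ge V^*(s)$.

The other half of Lemma A.1(b), with the definition of $V_k$, shows that every pair linked in $I$ has
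$$W_k(x)\le W_k(y)+\beta|I|/2. \tag{7}$$

*One episode.* If $V_k(s)<\infty$, define
$$e_k(s)=\big(-G(V_k(s))-6\nu\big)_+,$$
where $G$ is taken at $(s,\pi_k(s))$ with next-layer function $V_k$. Otherwise set $e_k(s)=0$. In both cases $0\le e_k\le1$.

Mark the windows whose endpoints in episode $k$ are not linked at its start, and put
$$Y_k=\sum_he_k(s_h)+6\sum_{I\text{ marked}}|I|\ \in[0,7Hd_H].$$
Let $E_k$ denote expectation given the history before episode $k$. By (7), Lemma A.2 applies with $W=W_k$ to every trajectory that $\pi_k$ can produce.

When $V_k(s_h)<\infty$, we have $E_k[u_h\mid s_h]=G(V_k(s_h))$. So in all cases $-E_k[u_h\mid s_h]\le e_k(s_h)+6\nu$. Using (2) and $6\nu\beta=\epsilon$, we obtain
$$\ell_k\le\epsilon H+\beta E_kY_k. \tag{8}$$

*Summing over episodes.* By Lemma A.1(a), at most $8qSH$ edges are ever added. With (b), this shows that the events of the first $K$ episodes form a record $\tau$. Each $V_k$ equals $V^{\tau'}$ for a prefix $\tau'$ of $\tau$.

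Suppose $V_k(s)<\infty$, and that $(s,\pi_k(s))$ is using batch $j$, of size $n$. Since $V_k(s)\le Q_k(s,\pi_k(s))$, the batch accepts $V_k(s)$. Therefore
$$e_k(s)\le\Big(\frac{X_j(\tau)+L}{n}-\nu\Big)_+.$$
For $n=2^J$ this is zero, by the choice of $J$. A smaller batch is in use for at most $2n$ visits to its state-action. Each state-action is visited at most once with no complete batch. Adding the marked windows, which are counted by Lemma A.1(a), and using (3),
$$\sum_{k\le K}Y_k\le SAH+2X+2ML+24SqHd_H=O(SAH\iota^2). \tag{9}$$

Finally, let $B=7Hd_H$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{k\le t}\big(\tfrac12E_kY_k-Y_k\big)/B\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta/4$, for all $t$,
$$\sum_{k\le t}E_kY_k\le2\sum_{k\le t}Y_k+2B\ln(4/\delta).$$
Combining this with (8) and (9) proves the lemma. ∎

**Proof of Lemma 5.3.** Links are found by breadth-first search in fewer than $2Hq$ graphs of size $O(S)$. Each $Q(s,a)$ is found by solving a monotone piecewise quadratic equation with at most $2k$ breakpoints. We count a square root as one operation. ∎

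**Proof of Theorem 5.4.** In both cases the gaps are at most $b$, and every pass is accurate almost surely. Lemma A.6 applies with $K=\infty$ and $\Lambda=2$, and $\beta=\tilde O(b+\sigma^2/\epsilon)$. This proves the bound on $\mathrm{TCE}(\epsilon)$.

Each episode with $\ell_k>2\epsilon H$ contributes at least $\epsilon H$ to $\mathrm{TCE}(\epsilon)$, which bounds the number of such episodes. The regret bound follows from
$$\mathrm{Reg}(K)\le\epsilon HK+\sum_{k\le K}(\ell_k-\epsilon H)_+. \tag{10}$$
For the stated $\epsilon$ we have $\sigma^2/\epsilon\le\sigma\sqrt{K/(SA)}$ and $1/\nu=O(gK)$. ∎

**Proof of Theorem 5.5.** Take $\kappa=1$ and
$$b=\Delta_{\max}+\sigma_p(K/A)^{1/p},\qquad \Lambda=2+4\sqrt{HK/\delta},\qquad \epsilon=\sigma\sqrt{SA/K}+bSA/K.$$
Given the earlier episodes, Minkowski's inequality gives $\|\sum_{h\in I}\xi_h\|_p\le\sigma_p|I|$.

An inaccurate pass has $|\sum_{h\in I}\xi_h|>\sigma_p(K/A)^{1/p}|I|$, which has conditional probability at most $A/K$. The number $N_I$ of inaccurate passes through $I$ therefore satisfies $Ee^{N_I}\le e^{2A}$. By Markov's inequality and a union bound over windows, condition (a) of Lemma A.6 fails with probability at most $\delta/8$.

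A pass that violates condition (b) has $|\sum_{h\in I}\xi_h|>(\Lambda-2)b|I|$. Since $b\ge\sigma_p$, Chebyshev's inequality bounds the probability of this by $(\Lambda-2)^{-2}$. There are fewer than $2HK$ passes, so (b) also fails with probability at most $\delta/8$.

Lemma A.6 and (10) now give the result. For the last statement of the theorem, take $p=2$ and $\sigma_2=\sigma$. ∎

## Appendix B: Low-rank MDPs

Fix $\nu\in(0,1/4]$, to be chosen at the end. Put $r=d^3$, and let $m$ be the least positive integer with $2^m>(1+mr/\nu^2)^r$. Then $m=O(r\ln(r/\nu))$. Let $T=\lceil m/\nu\rceil$.

The following lemma takes the place of the girth argument.

**Lemma B.1.** Let $B$ be a $T\times T$ matrix of rank at most $r$ with entries in $[-2,2]$. If $|B_{it}|\le4\nu$ for all $i<t$, then $\frac1T\sum_t|B_{tt}|\le6\nu\sqrt m$.

*Proof.* Choose a basis of rows with maximum volume. By Cramer's rule, $B_{it}=\langle x_i,w_t\rangle$ with $x_i\in[-1,1]^r$ and $w_t\in[-2,2]^r$.

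Suppose $m$ indices have $|B_{tt}|\ge4\nu\sqrt m$. Keep only these, renumbered in order, and let
$$\Sigma_t=(\nu^2/r)\,\mathrm{Id}+\sum_{i<t}x_ix_i^\top.$$
Then $w_t^\top\Sigma_tw_t\le16m\nu^2$. By Cauchy–Schwarz, $x_t^\top\Sigma_t^{-1}x_t\ge1$, so $\det\Sigma_{t+1}\ge2\det\Sigma_t$. Bounding $\det\Sigma_{m+1}$ through its trace gives $2^m\le(1+mr/\nu^2)^r$, a contradiction.

Hence $\sum_t|B_{tt}|\le4\nu\sqrt m\,T+2m$, which proves the lemma. ∎

**Proof of Theorem 5.6.** Set
$$\beta=8\Delta_{\max}+8\sigma/\sqrt\nu,\qquad n=\big\lceil2A^2\nu^{-2}\ln(12HTN^2/\delta)\big\rceil.$$
For $f\in\prod_h\mathcal F_h$ and $s\in\mathcal S_h$, let $V_f(s)=\max_af_h(s,a)$, with $V_f(\bot)=0$. Let $\pi_f$ be the greedy policy, and let $Z_h^f=R_h+V_f(s_{h+1})-V_f(s_h)$.

*The algorithm.* Initially every $f$ survives. In round $t=1,\dots,T$, choose a survivor $f^t$ that maximizes $V_f(s_1)$. At each step the policy $\pi^t$ flips an independent coin. With probability $\nu$ it explores by taking a uniform action, and otherwise it follows $\pi_{f^t}$. Run $\pi^t$ for $\lceil2n/\nu\rceil$ episodes.

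Let $P_h^t$ be the law of an episode of $\pi^t$ conditioned on exploring at step $h$, with expectation $E_h^t$. From the first $n$ such episodes, estimate
$$\alpha_h^t(f)=E_h^t\Big[A\,\mathbf 1\{a_h=\pi_f(s_h)\}\,\psi(Z_h^f/\beta)\Big]$$
and, for each window $I$ that starts at $h$,
$$\gamma_I^t(f)=P_h^t\Big(\sum_{j\in I}Z_j^f<-\beta|I|/4\Big).$$
Eliminate every $f$ for which some estimate exceeds $2\nu$ in absolute value. After round $T$, return the uniform mixture of $\pi^1,\dots,\pi^T$.

*The estimates are accurate.* The sum in $\gamma_I^t$ telescopes, so each statistic depends on $f$ through at most two layers. There are thus at most $3HN^2$ distinct statistics per round. By the Chernoff and Hoeffding bounds, with probability at least $1-\delta$, every round has $n$ exploring episodes for every step and all estimates are within $\nu$ of their means. Assume this from now on.

By (4), $|\alpha_h^t(Q^*)|\le\sigma^2/(2\beta^2)\le\nu$. Under any policy, Chebyshev's inequality gives
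$$P\Big(\Big|\sum_{j\in I}\xi_j\Big|>\beta|I|/8\Big)\le64\sigma^2/\beta^2\le\nu. \tag{11}$$
Since $\Delta_{\max}\le\beta/8$, this implies $\gamma_I^t(Q^*)\le\nu$. So $Q^*$ is never eliminated, and $W^t=V_{f^t}-V^*$ satisfies $W^t(s_1)\ge0$.

Let $\mathcal E_I^t$ be the event $W^t(x)-W^t(y)>\beta|I|/2$, where $x,y$ are the entry and exit of $I$. We have
$$\sum_{j\in I}Z_j^{f^t}=\sum_{j\in I}Z_j-W^t(x)+W^t(y).$$
With (11), this gives $P_h^i(\mathcal E_I^t)\le\gamma_I^i(f^t)+\nu$. Because $f^t$ survived the earlier rounds, for all $i<t$,
$$|\alpha_h^i(f^t)|\le3\nu,\qquad P_h^i(\mathcal E_I^t)\le4\nu. \tag{12}$$

*Both matrices in (12) have low rank.* The quantity $\alpha_h^i(f^t)$ integrates a bounded function determined by $t$ against the law of $s_h$ under $\pi^i$. These laws lie in a space of dimension at most $d$, so this matrix has rank at most $d$.

For the second matrix, let $(\mu_c^j)_c$ be a basis, made of transition distributions, for the space of distributions entering layer $j$. For layer 1 use the point mass at $s_1$. Let $h'$ be the exit layer of $I$.

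Under $P_h^i$, the entry $x$ has law $\sum_c\theta_c^i\mu_c^h$. The action at $x$ is uniform, so the next state has law $\sum_{c'}\phi_{c'}(x)\mu_{c'}^{h+1}$, with bounded coefficients that do not depend on $i$. Running the Markov policy $\pi^i$ from $\mu_{c'}^{h+1}$ to layer $h'$ gives a law $\sum_{c''}\zeta^i_{c'c''}\mu_{c''}^{h'}$. Therefore
$$P_h^i(\mathcal E_I^t)=\sum_{c,c',c''}\theta_c^i\,\zeta^i_{c'c''}\iint\mathbf 1_{\mathcal E_I^t}(x,y)\,\phi_{c'}(x)\,\mu_c^h(dx)\,\mu_{c''}^{h'}(dy),$$
and the rank is at most $d^3$. Lemma B.1 applies to both matrices.

*The loss.* In round $t$, apply Lemma A.2 with $W=W^t$, marking $I$ when $\mathcal E_I^t$ occurs. By (4),
$$\psi(Z_h^{f^t}/\beta)\le u_h+\xi_h/\beta+3\xi_h^2/(2\beta^2).$$
So $-u_h$ has mean at most $|\alpha_h^t(f^t)|+\nu$ given that step $h$ does not explore. Its overall mean is at most $|\alpha_h^t(f^t)|+2\nu$.

Under $\pi^t$, the event $\mathcal E_I^t$ has probability at most $A\,P_h^t(\mathcal E_I^t)$, because no action at step $h$ has more than $A$ times its uniform probability. Averaging over rounds, and using (2) and Lemma B.1,
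$$\frac1T\sum_t\big(V^*(s_1)-V^{\pi^t}(s_1)\big)\le\beta H\nu\big(6\sqrt m+2+36Ad_H\sqrt m\big)\le352\,Ad_H\sqrt m\,\big(\nu\Delta_{\max}+\sigma\sqrt\nu\big)H.$$
This is at most $\epsilon H$ for some $\nu$ with
$$1/\nu=\tilde O\big(1+Ad^{3/2}\Delta_{\max}/\epsilon+A^2d^3\sigma^2/\epsilon^2\big).$$
The number of episodes is $T\lceil2n/\nu\rceil=\tilde O(A^2d^3\nu^{-4}\ln(2N))$. ∎

## Appendix C: Proofs of the lower bounds

**Proof of Theorem 6.1.** Let layers $2,\dots,H$ have $S$ states each, and let every transition be uniform on the next layer. Each state has one best action, chosen independently and uniformly. All other actions have gap $\theta$. We use two reward models, each with an associated positive integer $n$.

- *Deterministic.* Here $\theta=b$ and $n=\lfloor A/2\rfloor$. The best action pays $0$ and the others pay $-b$.
- *Noisy.* Here $0<\theta\le\sigma/4$ and $n\le A\sigma^2/(22\theta^2)$. Rewards are $\pm\sigma/2$, with mean $\theta$ for the best action and $0$ for the others.

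Both models satisfy (i), (ii), and the variance bound.

Fix a state, and condition on the sequence of states and on the reward tables of all other states. At this state the learner faces a bandit. We claim that it errs in at least $n/4$ of its first $n$ pulls, in expectation.

In the deterministic model, it has found the best action by pull $n$ with probability at most $1/2$, and the claim follows.

In the noisy model, compare with the bandit in which all means are zero. One pull of the best action contributes divergence at most $8\theta^2/(3\sigma^2)$. Pinsker's inequality, averaged over the best action, bounds the expected fraction of correct pulls by
$$\frac1A+\sqrt{\frac{4n\theta^2}{3A\sigma^2}}\le\frac34.$$

In $Sn$ episodes, the number of visits to a state in layers $2,\dots,H$ is binomial with integer mean $n$. It is therefore at least $n$ with probability at least $1/2$. Hence
$$E\,\mathrm{Reg}(Sn)\ge(H-1)Sn\theta/8\ge HSn\theta/16. \tag{13}$$
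For $K\ge SA$, the deterministic model gives $\Omega(SAHb)$. If $\sigma>0$, the noisy model with $n=\lfloor K/S\rfloor$ and $\theta=\sigma\sqrt{A/(22n)}$ gives $\Omega(\sigma H\sqrt{SAK})$.

For the second claim, the guarantee implies $E\,\mathrm{Reg}(Sn)\le B+(\epsilon+\delta\theta)HSn$. When $\theta\ge64\epsilon$, (13) then gives $B\ge HSn\theta/32$. The deterministic model yields $B=\Omega(SAHb)$. If $\sigma\ge256\epsilon$, the noisy model with $\theta=64\epsilon$ and $n=\lfloor A\sigma^2/(22\theta^2)\rfloor\ge1$ yields $B=\Omega(SAH\sigma^2/\epsilon)$. Otherwise $\sigma^2/\epsilon\le256b$, and the first bound suffices. ∎

**Proof of Proposition 6.2.** The MDP has an absorbing *safe* lane, an absorbing *prize* lane, and up to $S-2$ *trial* states per layer. The start is a trial state.

- In steps $1,\dots,m$ there is one trial state. Action 1 pays 0 and stays on trial. The other actions lead to the safe lane.
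- In steps $m+1,\dots,2m$ the trial states branch, so that $S-2$ of them are reachable.
- In steps $2m+1,\dots,3m$, action 1 keeps the current trial state, except that at step $3m$ it leads to the safe lane. Every other action is a *test*, and leads to the safe lane.

The prize lane pays 1 in each of the last $m$ steps. All rewards not yet specified are $1/4$. This defines $\mathcal M_0$. Its prize lane is unreachable, and $Z\in\{0,-1/4\}$.

There are $(S-2)(A-1)m$ tests. Let $\mathcal M_i$ differ from $\mathcal M_0$ only in that test $i$ leads to the prize lane. Its optimal value is $3m/2$, while an episode that does not try test $i$ earns at most $m$ and so loses at least $H/8$.

By hypothesis, the algorithm tries test $i$ in $\mathcal M_i$ within $K$ episodes with probability at least $1/2$. The probability is the same in $\mathcal M_0$, since the two MDPs agree until that test is tried. In $\mathcal M_0$, an episode tries at most one test, and loses $m/4$ if it does. The expected regret is therefore at least $(S-2)(A-1)m^2/8$. ∎

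**Proof of Proposition 6.3.** Let $m=H/2$. There are two lanes. Lane 1 pays 1 in each of the last $m$ steps, and all other rewards are zero. The lane can change only in the first $m$ steps. Each of these steps has an independent, uniformly random correct action.

For the first family, start in lane 1. A wrong action leads permanently to lane 0. This MDP is deterministic, so $\sigma=0$. The first attempt at each step fails with probability $1/2$, independently, and each failure uses up an episode. The chance of earning any reward in $K$ episodes is thus at most $P(\mathrm{Bin}(m,1/2)<K)\le1/2$. The expected regret is at least $mK/2$.

For the second family, start in lane 0. Every step of every episode has an independent coin that lands heads with probability $1/H$. The correct action together with heads leads permanently to lane 1. Otherwise the lane is unchanged. The gaps are at most $m/H=1/2$, and the optimal policy reaches lane 1 with probability at least $1-e^{-1/2}>0.39$.

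Given that no earlier coin for step $h$ has landed heads, the correct action at step $h$ is independent of the learner's history. An earlier head has probability at most $K/H\le0.1$. In each episode, the learner therefore reaches lane 1 with probability at most $(m/H)(0.5+0.1)=0.3$. The expected regret is at least $0.09\,mK\ge HK/25$. ∎
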